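\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{{\bf On the Minimum Sample Size for Attaining the Chernoff Bound in Optimization of Probability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly how many samples are needed to find a decision whose failure probability exceeds the best Chernoff bound by at most $\vep$, when the constraint is convex in $d$ variables and the distribution is unknown. For the decision that minimizes the total sampled violation, the excess is stochastically dominated by the $\mathrm{Beta}(d,n-d+1)$ law, and no rule does better in the worst case. Thus the Campi--Garatti sample size, of order $1/\vep$, remains exact when the sampled constraints cannot all be satisfied. For this decision the Chernoff bound is the smallest bound with such a guarantee. Minimizing the sampled Chernoff bound itself can fail at arbitrarily large sample sizes, already for $d=2$.
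\end{abstract}

\section{Exact Sample Size for Optimization of Probability}

Let $\Theta\subseteq\R^d$ be a nonempty closed convex set and let $\Delta$ be a random vector. Let $Y(\theta,\Delta)$ be a real function, concave in $\theta\in\R^d$ and measurable in $\Delta$. We call such a triple $(\Theta,Y,\Delta)$ a {\it problem}. Put
\[
q(\theta)=\Pr\{Y(\theta,\Delta)<0\},\qquad
\mu(\lambda,\theta)=\E\big[e^{-\lambda Y(\theta,\Delta)}\big],\qquad
\mu^*=\inf_{\lambda>0,\ \theta\in\Theta}\mu(\lambda,\theta).
\]
The Chernoff bound states that $q(\theta)\le\mu(\lambda,\theta)$. To obtain a decision with a small failure probability, Chen \cite[Section 3]{Chen} proposed to draw i.i.d.\ samples $\Delta_1,\dots,\Delta_n$ and to minimize
\begin{equation}\label{g}
g(\lambda,\theta)=\frac1n\sum_{i=1}^n e^{-\lambda Y(\theta,\Delta_i)},
\end{equation}
with $n$ taken from a formula for estimating one mean in $[0,1]$. That formula does not cover the minimizer, since the summands exceed $1$ when a failure occurs and the minimizer depends on the sample. This leaves a natural question. {\it How many samples does it take, by any method, to find a decision which is as reliable as $\mu^*$ promises?}

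The answer involves the binomial tail
\[
B(n,d,\vep)=\sum_{j=0}^{d-1}\binom nj\vep^j(1-\vep)^{n-j}.
\]
Write $x_+=\max\{x,0\}$, and let $\hth$ be the point of least Euclidean norm among the minimizers over $\Theta$ of the total violation
\begin{equation}\label{rule}
\sum_{i=1}^n\big[-Y(\theta,\Delta_i)\big]_+ .
\end{equation}
We assume that the minimum is attained almost surely. This is automatic if $\Theta$ is compact or if the minimization is a linear program. No bound on $Y$, Lipschitz constant, moment condition or nondegeneracy condition is assumed.

\begin{theorem}\label{T1}
For every problem, every $n\ge d$ and every $\vep\in(0,1)$,
\begin{equation}\label{main}
\Pr\big\{q(\hth)>\mu^*+\vep\big\}\le B(n,d,\vep).
\end{equation}
In particular, $\E\big[(q(\hth)-\mu^*)_+\big]\le\frac d{n+1}$.
\end{theorem}

By a {\it rule} we mean any measurable, possibly randomized, way of choosing a point of $\Theta$ from $\Theta$, $Y$ and the sample. No rule improves on (\ref{main}), at any level of $\mu^*$.

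\begin{theorem}\label{T2}
Let $\Theta=[0,1]^d$ and $Y(\theta,\Delta)=2w-|\ip v\theta-b|$, where $\Delta=(v,b,w)\in\R^{d+2}$. Let $n\ge1$, $\alpha\ge0$ and $\vep,\eta>0$ with $\alpha+\vep<1$. For every rule $\tth$ there is a finitely supported distribution of $\Delta$ such that $\alpha\le\mu^*\le\alpha+\eta$ and
\[
\Pr\big\{q(\tth)>\mu^*+\vep\big\}\ge B(n,d,\vep)-\eta .
\]
Consequently, for $\delta\in(0,1)$, there exists a rule with $\Pr\{q(\tth)\le\mu^*+\vep\}\ge1-\delta$ for all problems in dimension $d$ if and only if $B(n,d,\vep)\le\delta$.
\end{theorem}

By \cite{Alamo}, the condition $B(n,d,\vep)\le\delta$ holds as soon as
\[
n\ge\frac1\vep\Big(d-1+\ln\tfrac1\delta+\sqrt{2(d-1)\ln\tfrac1\delta}\,\Big).
\]
For $d=10$, $\vep=0.01$ and $\delta=10^{-6}$ this gives $n=3859$. At the same confidence, the formula of \cite[Theorem 1]{Chen} asks for about $26{,}900$ samples to estimate a single mean within absolute error $0.01$ or relative error $0.1$.

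The tail $B(n,d,\vep)$ is the one found by Campi and Garatti \cite{CG08} for convex programs in which every sampled constraint is enforced. When some decision never fails, (\ref{main}) is their bound for the cost $\|\theta\|^2$. They also showed that the bound is attained by the solutions of certain such programs, whereas Theorem \ref{T2} concerns all rules.

When violations are unavoidable, the earlier distribution-free guarantees known to us have errors of order at least $n^{-1/2}$ at a fixed risk level. Optimal discarding of constraints \cite{CG11,LA} approaches the smaller target $\inf_\theta q(\theta)$, at the price of a combinatorial optimization and of order $\vep^{-2}$ samples. The convex objective (\ref{rule}) is the inner step of the method of Ahmed, Luedtke, Song and Xie \cite{ALSX}. Jiang and Xie \cite{JX} proved that, for a known distribution, this method is at least as good as the conditional value-at-risk approximation, and hence as the Chernoff (or Bernstein) approximation of Nemirovski and Shapiro \cite{NS}. For sampled programs with penalized violations, Campi and Garatti \cite{CG21} estimate the risk by the fraction of violated or active samples. Error bounds of order $n^{-1/2}$ for estimates of this kind are given in \cite{GC26} and, in sharp form, by Calafiore \cite{Cal}. That order cannot be improved, because the fraction itself fluctuates on this scale. Theorem \ref{T1} reaches the order $1/n$ by comparing $q(\hth)$ with $\mu^*$ without estimating either of them.

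We add three remarks. First, \cite{Chen} counts $Y=0$ as a failure, which makes no difference unless $Y$ has an atom at $0$. In general one may apply Theorem \ref{T1} to $Y-\tau$ with $\tau>0$. The target becomes $\inf_{\lambda,\theta}e^{\lambda\tau}\mu(\lambda,\theta)$, which decreases to $\mu^*$ as $\tau\downarrow0$, and the sample size does not depend on $\tau$.

Second, convexity matters. If $\Theta$ had just two points and $Y$ took the values $1$ and $-s$ with $s$ small, the task would include choosing the better of two coins, which takes order $\vep^{-2}$ samples.

Third, let $\Theta=\R^d$, $\Delta=(x,\ell)\in\R^d\times\{-1,1\}$ and $Y=\ell\ip\theta x-1$. Then $\hth$ minimizes the empirical hinge loss, and $\mu(\lambda,\theta/\lambda)=e^\lambda\,\E[e^{-\ell\ip\theta x}]$. Hence, for every distribution, the classification error of $\hth$ is at most $\inf_\theta\E[e^{-\ell\ip\theta x}]+\vep$ with probability at least $1-B(n,d,\vep)$.

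\section{A Comparison Inequality for Problems with a Cost}

Theorem \ref{T1} comes from a reduction to one dimension, which also allows a cost. Let $c:\R^d\to\R$ be convex. Let $\hth_c$ be the minimizer of least norm over $\Theta$ of
\[
c(\theta)+\sum_{i=1}^n\big[-Y(\theta,\Delta_i)\big]_+ ,
\]
again assumed to exist almost surely. This is the relaxed program of \cite{CG21}, with the penalty weight absorbed in $c$.

\begin{theorem}\label{T3}
Let $n\ge d$, $\theta^*\in\Theta$ and $q(\theta^*)<y<1$. Let $Q$ be the quantile function of $Y(\theta^*,\Delta)$, let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $X_i=Q(U_i)\mathbf 1\{U_i\le y\}$. Denote the order statistics by $X_{(1)}\le\dots\le X_{(n)}$. Then
\begin{equation}\label{comp}
\Pr\big\{c(\hth_c)\ge c(\theta^*),\ q(\hth_c)>y\big\}\le\Pr\big\{X_{(1)}+\dots+X_{(n-d+1)}\le0\big\}.
\end{equation}
Moreover, for all $\theta^*\in\Theta$, $\lambda>0$ and $\vep\in(0,1)$,
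\begin{equation}\label{cost}
\Pr\big\{c(\hth_c)\ge c(\theta^*),\ q(\hth_c)>\mu(\lambda,\theta^*)+\vep\big\}\le B(n,d,\vep).
\end{equation}
\end{theorem}

The right side of (\ref{comp}) depends only on the law of $Y$ at the single point $\theta^*$. The whole effect of optimizing over $d$ variables is that the $d-1$ largest terms of a sum are deleted. In (\ref{cost}) one may take for $\theta^*$ a solution of the Bernstein approximation at risk level $\alpha$, computed from the true distribution. Then, for any fixed penalty weight and with confidence $1-B(n,d,\vep)$, the sampled decision is cheaper than $\theta^*$ or has risk at most $\alpha+\vep$.

The closest result is \cite[Theorem 1]{Cal}. For rules whose subsamples are ordered by an optimal value, it bounds by $B(n,k+1,y)$ the probability that the risk exceeds $y$ while $k$ samples determine the decision. We follow that paper in ordering subsamples by value and in passing through a finite population. In our setting the number of determining samples is typically of order $n$, and we have to weigh them by the values $Y(\theta^*,\Delta_i)$. An additional geometric step is needed to delete $d-1$ terms rather than $d$, and it is this step that makes the sample size exact.

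\section{The Chernoff Bound as Target and as Objective}

There are sharper convex bounds on $q(\theta)$, such as $\inf_{\lambda>0}\E[(1-\lambda Y(\theta,\Delta))_+]$; see \cite{NS}. None of them can replace the Chernoff bound in (\ref{main}).

\begin{theorem}\label{T4}
Let $V$ be a random variable with finitely many values and $\Pr\{V<0\}>0$. Let $0\le\beta<\inf_{\lambda>0}\E[e^{-\lambda V}]$ and $d\ge1$. There is $\vep\in(0,1)$ with the following property. For every large $n$, there is a problem in dimension $d$ in which $Y(\theta^*,\Delta)=V$ for some $\theta^*\in\Theta$, and
\[
\Pr\{q(\hth)>\beta+\vep\}>B(n,d,\vep).
\]
\end{theorem}

Thus the Chernoff bound is the right target for $\hth$. Its sample version (\ref{g}), however, admits no sample size that depends only on the dimension, the accuracy and the confidence.

\begin{theorem}\label{T5}
Let $\eta\in(0,1)$. For every large $n$ there is a problem with $d=2$, $\Theta$ compact, $|Y|\le1$ on $\Theta$ and $\mu^*<\eta$, for which the following holds with probability greater than $1-\eta$. The function $g$ has a unique minimizer $(\widetilde\lambda,\tth)$ on $(0,\infty)\times\Theta$, and
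\[
g(\widetilde\lambda,\tth)<\eta,\qquad q(\tth)>1-\eta .
\]
\end{theorem}

The construction adapts Feldman's planar example \cite{Feldman} of the failure of empirical minimization for bounded convex losses. Here the bad minimizer is made unique, with $\lambda$ optimized as well. For Lipschitz losses in dimension proportional to $n$, examples in which every minimizer fails are given in \cite{BL}.

\section{Proof of Theorems \ref{T1} and \ref{T3}}

The proof rests on three lemmas. The first is a Chernoff bound for trimmed sums.

\begin{lemma}\label{L1}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\E[e^{-\lambda X_1}]\le1-\vep$ for some $\lambda>0$ and $\vep\in(0,1)$. Then, for $1\le d\le n$,
\[
\Pr\{X_{(1)}+\dots+X_{(n-d+1)}\le0\}\le B(n,d,\vep).
\]
\end{lemma}

\begin{pf}
We may write $e^{-\lambda X_i}=r(V_i)$, where $r\ge0$ is nondecreasing and the $V_i$ are independent and uniform on $(0,1)$. The event in question is $\prod_{j=d}^n r(V_{(j)})\ge1$. Put $V_{(0)}=0$ and condition on $V_{(d-1)}=u$. The $n-d+1$ larger points are then distributed as an independent uniform sample from $(u,1)$. The mean of $r$ over this interval is at most $(1-\vep)/(1-u)$. By Markov's inequality, the conditional probability of the event is at most
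\[
\min\Big\{1,\Big(\frac{1-\vep}{1-u}\Big)^{n-d+1}\Big\}=\Pr\{V_{(d)}>\vep\mid V_{(d-1)}=u\}.
\]
Averaging over $u$ gives $\Pr\{V_{(d)}>\vep\}=B(n,d,\vep)$.
\end{pf}

The other two lemmas use the exterior algebra of $\R^N$. Let $[N]=\{1,\dots,N\}$ and let $e_1,\dots,e_N$ be the standard basis. For $T\subseteq[N]$, let $e_T$ be the wedge product of the $e_i$, $i\in T$, in increasing order. The $e_T$ with $|T|=n$ form a basis of $\bigwedge^n\R^N$. Counting sets by means of wedge products and a subspace in general position is a method of Lov\'asz \cite{Lovasz} and Kalai \cite{Kalai}. The next lemma is the classical fact that the signed indicator of the simplices covering a point is a coboundary; compare \cite{Gromov}.

\begin{lemma}\label{L2}
Let $Z\subseteq J\subseteq[N]$ with $|Z|=d$. Let $p_j\in\R^{d-1}$, $j\in J$, be points such that those indexed by $Z$ are the vertices of a simplex with $0$ in its interior. Let $h=\sum_{j\in J}h_je_j$, where $h_j=1$ for $j\in Z$. Then there is a linear combination $\zeta$ of the $e_\tau$ with $\tau\subseteq J$ and $|\tau|=d-1$ such that
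\[
h\wedge\zeta=e_Z+\sum_\sigma\kappa_\sigma e_\sigma .
\]
Here the $\kappa_\sigma$ are real numbers, and $\sigma$ runs over the $d$-subsets of $J$ other than $Z$ for which $0\in\mathrm{conv}\{p_j:j\in\sigma\}$.
\end{lemma}

\begin{pf}
For $d=1$ take $\zeta=1$. Let $d\ge2$. The substitution $e_j\mapsto h_je_j$ preserves wedge products and fixes $e_Z$, so we may assume that all $h_j=1$. Let $[\sigma]$ denote the affine simplex, possibly degenerate, with ordered vertices $p_j$, $j\in\sigma$. Choose a ball about $0$ which lies inside $[Z]$ and is disjoint from every $[\sigma]$ not containing $0$. Let $\omega$ be a smooth $(d-1)$-form on $\R^{d-1}$ with integral $1$ and support in this ball. By the Poincar\'e lemma, $\omega=\mathrm d\psi$ for a smooth form $\psi$. Put $\zeta=\sum_\tau\big(\int_{[\tau]}\psi\big)e_\tau$. For $\sigma=\{j_0<\dots<j_{d-1}\}$, the coefficient of $e_\sigma$ in $h\wedge\zeta$ is
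\[
\sum_{r=0}^{d-1}(-1)^r\int_{[\sigma\setminus\{j_r\}]}\psi=\int_{[\sigma]}\omega
\]
by Stokes' theorem. This is $\pm1$ for $\sigma=Z$, and it is $0$ if $[\sigma]$ does not contain $0$. It remains to change the sign of $\zeta$ if necessary.
\end{pf}

We come to the main step, a version of (\ref{comp}) for a finite population. Let $c,f_1,\dots,f_N:\R^d\to\R$ be convex, and let $1\le m<N$. Fix $\theta^*\in\Theta$, put $z_i=f_i(\theta^*)$, and suppose that
\begin{equation}\label{sorted}
z_1\ge z_2\ge\dots\ge z_N,\qquad z_{m+1}\le0 .
\end{equation}
For $S\subseteq[N]$ let $F_S=c+\sum_{i\in S}(f_i)_+$. Suppose that $F_S$ attains its minimum over $\Theta$ for every $n$-subset $S$, and let $\theta_S$ be the minimizer of least norm. Call an $n$-subset $S$ {\it bad} if $c(\theta_S)\ge c(\theta^*)$ and $f_j(\theta_S)>0$ for at least $m$ indices $j\notin S$. Call a set $T\subseteq[N]$ {\it admissible} if $\sum_{i\in T\setminus D}z_i\ge0$ for some $D\subseteq T$ with $|D|\le d-1$.

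\begin{lemma}\label{L3}
The number of bad sets is at most the number of $n$-subsets $S$ of $[N]$ for which $S\cap[m]$ is admissible.
\end{lemma}

\begin{pf}
We construct a space whose dimension is at most the second number, and we find in it one independent vector for each bad set.

\medskip\noindent{\it Step 1: Making the cost strictly convex.}
Subtracting a constant, assume that $c(\theta^*)=0$. For $\rho>0$ and any $S\subseteq[N]$, the function $F_S+\rho\|\cdot\|^2$ has a unique minimizer $\theta_S^\rho$ on $\Theta$. Denote its minimum by $v(S)$, and note that $v$ is nondecreasing under inclusion. If $|S|=n$, then
\[
\|\theta_S^\rho\|\le\|\theta_S\|,\qquad F_S(\theta_S^\rho)\le F_S(\theta_S)+\rho\|\theta_S\|^2,
\]
so $\theta_S^\rho\to\theta_S$ as $\rho\to0$. Fix $\rho$ so small that, for every bad $S$, at least $m$ indices $j\notin S$ satisfy $f_j(\theta^\rho_S)>0$. We also require that $b=\rho\|\theta^*\|^2$ be smaller than the absolute value of every negative sum of the form $\sum_{i\in T}z_i$. Every bad set has $v(S)\ge c(\theta_S)\ge0$.

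The choice of $b$ gives the following test.

\begin{quote}
$(*)$ Suppose that weights $\alpha_i\in[0,1]$, $i\in T$, satisfy $b+\sum_{i\in T}\alpha_iz_i\ge0$, and that at most $d-1$ indices have both $\alpha_i<1$ and $z_i<0$. Then $T$ is admissible.
\end{quote}
Indeed, if $D$ is the set of those indices, then $\sum_{T\setminus D}z_i\ge\sum_T\alpha_iz_i\ge-b$, so that $\sum_{T\setminus D}z_i\ge0$.

\medskip\noindent{\it Step 2: The space $W$.}
Let $L\subseteq\R^N$ be the kernel of an $m\times N$ Vandermonde matrix with distinct nodes. Any $m$ columns of this matrix are independent. Hence, for every $m$-set $A$ and every $i\notin A$, the space $L$ contains a vector in $e_i+\mathrm{span}\{e_j:j\in A\}$. Let $W\subseteq\bigwedge^n\R^N$ be the span of all products
\[
e_T\wedge l_1\wedge\dots\wedge l_{n-|T|},\qquad T\text{ admissible},\quad|T|\le n,\quad l_1,\dots,l_{n-|T|}\in L .
\]
We claim that
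\begin{equation}\label{dim}
\dim W\le\#\{S\subseteq[N]:\ |S|=n,\ S\cap[m]\text{ is admissible}\}.
\end{equation}
For $i>m$ choose $e_i'\in L$ with $e_i-e_i'\in\mathrm{span}\{e_1,\dots,e_m\}$. These vectors form a basis of $L$. Let $T$ be admissible. In $e_T$, substitute $e_i=e_i'+(e_i-e_i')$ for each $i>m$ and expand. Each nonzero term is a multiple of some $e_{T'}$ wedged with vectors $e_i'$. Here $T'\subseteq[m]$ is obtained from $T$ by deleting some of its elements greater than $m$ and replacing the remaining such elements by new elements of $[m]$. By (\ref{sorted}), both operations preserve admissibility; when an element of $D$ is replaced, its replacement is put in $D$. So $W$ is spanned by products of an $e_{T'}$, with $T'\subseteq[m]$ admissible, and $n-|T'|$ distinct vectors $e_i'$. This proves (\ref{dim}).

It now suffices to show that, for every bad $S$,
\begin{equation}\label{goal}
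e_S\in W+H_S,\qquad\text{where}\quad H_S=\mathrm{span}\{e_{S'}:\ |S'|=n,\ v(S')>v(S)\}.
\end{equation}
For then we can choose $w_S\in W\cap(e_S+H_S)$ for each bad $S$, and these vectors are linearly independent. To see this, take a nontrivial linear combination, and among the sets with a nonzero coefficient take $S$ of least value $v(S)$. The basis vector $e_S$ occurs in no other term of the combination, so it cannot cancel.

\medskip\noindent{\it Step 3: Optimality conditions.}
Fix a bad $S$, and put $\bar\theta=\theta_S^\rho$ and $t=v(S)\ge0$. Choose an $m$-set $A$, disjoint from $S$, with $f_j(\bar\theta)>0$ for $j\in A$. By subdifferential calculus there are subgradients $\gamma_0$ of $c+\rho\|\cdot\|^2$ and $\gamma_i$ of $f_i$ at $\bar\theta$, and numbers $a_i\in[0,1]$ for $i\in S$, such that
\[
\Big\langle\gamma_0+\sum_{i\in S}a_i\gamma_i,\ \theta-\bar\theta\Big\rangle\ge0\qquad\text{for all }\theta\in\Theta,
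\]
with $a_i=1$ if $f_i(\bar\theta)>0$ and $a_i=0$ if $f_i(\bar\theta)<0$. For $j\in A$, let $\gamma_j$ be any subgradient of $f_j$ at $\bar\theta$. Split $S$ into
\[
P=\{i:a_i=1\},\qquad Z=\{i:0<a_i<1\},\qquad R=\{i:a_i=0\}.
\]
If the $\gamma_i$, $i\in Z$, are linearly dependent, we can move $(a_i)_{i\in Z}$ along a dependence until one entry reaches $0$ or $1$. This preserves all the conditions above. So we may assume that these vectors are independent, and in particular that $|Z|\le d$.

Put $u=\sum_{i\in Z}a_i\gamma_i$ and $G=c+\rho\|\cdot\|^2+\sum_{i\in P}f_i$. Then $G(\bar\theta)=t$ and $G(\theta^*)=b+\sum_{i\in P}z_i$. Since $f_i(\bar\theta)=0$ for $i\in Z$, we have, for $\theta\in\Theta$,
\begin{equation}\label{kkt}
G(\theta)\ge t-\ip u{\theta-\bar\theta},\qquad\sum_{i\in Z}a_if_i(\theta)\ge\ip u{\theta-\bar\theta}.
\end{equation}
The first inequality is strict for $\theta\ne\bar\theta$, by strict convexity. Thus $F_{P\cup Z}+\rho\|\cdot\|^2\ge t$ on $\Theta$, with equality only at $\bar\theta$. It follows that
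\begin{equation}\label{up}
v(P\cup Z\cup\{j\})>t\qquad\text{for all }j\in A .
\end{equation}

For $i\in S$ choose $l_i\in L$ with $l_i-e_i\in\mathrm{span}\{e_j:j\in A\}$, and let $l_R$ be the wedge product of the $l_i$, $i\in R$. Expanding and using (\ref{up}), we get $e_P\wedge e_Z\wedge l_R\in\pm e_S+H_S$. So (\ref{goal}) will follow from
\begin{equation}\label{goal2}
e_P\wedge e_Z\wedge l_R\in W+H_S .
\end{equation}
Adding the inequalities (\ref{kkt}) at $\theta^*$ gives $b+\sum_{P\cup Z}a_iz_i\ge t\ge0$. If at most $d-1$ indices of $Z$ have $z_i<0$, then $P\cup Z$ is admissible by $(*)$, and (\ref{goal2}) holds.

\medskip\noindent{\it Step 4: The remaining case.}
Suppose that $|Z|=d$ and $z_i<0$ for all $i\in Z$. Put $x=\ip u{\theta^*-\bar\theta}$. By (\ref{kkt}),
\begin{equation}\label{x}
x<0,\qquad b+\sum_{i\in P}z_i\ge t-x>0 .
\end{equation}
For $j\in J=Z\cup A$, let $p_j$ be the image of $\gamma_j$ in $\R^d/\R u\cong\R^{d-1}$. The $\gamma_i$, $i\in Z$, form a basis of $\R^d$. Hence the only linear relations among the $p_i$, $i\in Z$, are the multiples of $\sum_{i\in Z}a_ip_i=0$. As these $a_i$ are all positive, the points are the vertices of a simplex with $0$ in its interior. Lemma \ref{L2}, applied to $h=\sum_{i\in Z}l_i\in L$, gives
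\begin{equation}\label{split}
e_P\wedge e_Z\wedge l_R=e_P\wedge h\wedge\zeta\wedge l_R-\sum_\sigma\kappa_\sigma\,e_P\wedge e_\sigma\wedge l_R .
\end{equation}
By (\ref{x}) and $(*)$, with weight $0$ on $\tau$, the set $P\cup\tau$ is admissible for every $(d-1)$-subset $\tau$ of $J$. So the first term on the right of (\ref{split}) lies in $W$.

Now consider a set $\sigma$ in the sum. Since $0\in\mathrm{conv}\{p_j:j\in\sigma\}$, there are weights $\beta_j\ge0$ and a real number $s$ with
\[
\max_{j\in\sigma}\beta_j=1,\qquad\sum_{j\in\sigma}\beta_j\gamma_j=su .
\]
The set $\sigma\cap Z$ is a proper subset of $Z$, so it supports no nonzero relation among the $p_j$. Hence $\beta_j>0$ for some $j\in A$, and the number $r=\sum_{j\in\sigma}\beta_jf_j(\bar\theta)$ is positive. By convexity,
\begin{equation}\label{beta}
\sum_{j\in\sigma}\beta_jf_j(\theta)\ge r+s\ip u{\theta-\bar\theta}\qquad\text{for all }\theta .
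\end{equation}
If $s\ge1$, the weights $\beta_j/s$ lie in $[0,1]$. Then (\ref{kkt}) and (\ref{beta}) give, on $\Theta$,
\[
F_{P\cup\sigma}+\rho\|\cdot\|^2\ \ge\ G+\frac1s\sum_{j\in\sigma}\beta_jf_j\ \ge\ t+\frac rs .
\]
So $v(P\cup\sigma)>t$, and $e_P\wedge e_\sigma\wedge l_R\in H_S$. If $s<1$, then (\ref{x}) and (\ref{beta}) give
\[
b+\sum_{i\in P}z_i+\sum_{j\in\sigma}\beta_jz_j\ \ge\ t+r-(1-s)x\ >\ 0 .
\]
At most $d-1$ of the weights $\beta_j$ are less than $1$. So $P\cup\sigma$ is admissible by $(*)$, and $e_P\wedge e_\sigma\wedge l_R\in W$. Every term on the right of (\ref{split}) therefore lies in $W+H_S$, which proves (\ref{goal2}) and the lemma.
\end{pf}

We can now prove (\ref{comp}). On an enlarged probability space, extend the sample to an infinite i.i.d.\ sequence of pairs $(\Delta_i,U_i)$, with $U_i$ uniform on $(0,1)$ and $Y(\theta^*,\Delta_i)=Q(U_i)$ almost surely. For large $N$ let $m=\lceil yN\rceil$, and let $y_N$ be the $m$-th smallest of $U_1,\dots,U_N$. Sort the first $N$ pairs by increasing $U_i$, and let $f_1,\dots,f_N$ be the functions $-Y(\cdot,\Delta_i)$ in this order. Condition (\ref{sorted}) holds outside the event $E_N$ that more than $m$ of the values $Y(\theta^*,\Delta_i)$, $i\le N$, are negative. Since $q(\theta^*)<y$, we have $\Pr(E_N)\to0$.

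Given the sorted list, the positions of the first $n$ pairs form a uniformly distributed $n$-subset $S$ of $[N]$, and $\hth_c=\theta_S$. Lemma \ref{L3} therefore yields
\begin{align*}
&\Pr\Big\{c(\hth_c)\ge c(\theta^*),\ \#\{j:\ n<j\le N,\ Y(\hth_c,\Delta_j)<0\}\ge m\Big\}\\
&\qquad\le\Pr(E_N)+\Pr\Big\{\sum_{i\in[n]\setminus D}Q(U_i)\mathbf 1\{U_i\le y_N\}\le0\ \text{ for some }D\subseteq[n],\ |D|\le d-1\Big\}.
\end{align*}
Let $N\to\infty$. By the strong law of large numbers and Fatou's lemma, the lower limit of the left side is at least the left side of (\ref{comp}). Also $y_N\to y$ almost surely, so the summands on the right are eventually equal to the $X_i$. Finally, if at least $n-d+1$ of the $X_i$ have a nonpositive sum, then so do the $n-d+1$ smallest, whose average is no larger. This proves (\ref{comp}).

For (\ref{cost}), put $y=\mu(\lambda,\theta^*)+\vep$, which exceeds $q(\theta^*)$. If $y\ge1$, the event is empty. Otherwise,
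\[
\E[e^{-\lambda X_1}]=\int_0^ye^{-\lambda Q(u)}\,du+1-y\le\mu(\lambda,\theta^*)+1-y=1-\vep ,
\]
and (\ref{cost}) follows from (\ref{comp}) and Lemma \ref{L1}. This proves Theorem \ref{T3}.

To obtain (\ref{main}), take $c=0$ and apply (\ref{cost}) along a sequence with $\mu(\lambda_k,\theta_k^*)\downarrow\mu^*$. The corresponding events increase to $\{q(\hth)>\mu^*+\vep\}$. The bound on the expectation follows from $\int_0^1B(n,d,\vep)\,d\vep=d/(n+1)$. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}

We hide a random point $\xi$ in slabs of very different widths. As in threshold secret sharing \cite{Shamir}, a slab which was not sampled cannot be located unless $d$ narrower ones were sampled.

Choose $\eta'\in(0,\eta)$ and an integer $K$ such that $\vep'=\vep+\eta'+d/K$ satisfies
\[
\vep'<1-\alpha,\qquad B(n,d,\vep')>B(n,d,\vep)-\eta/2 .
\]
Let $\tau\in(0,1)$. Let $\xi$ be uniform on $\Theta$ and let $V_1,\dots,V_K$ be uniform on $[-1,1]$, all independent. For $k\in[K]$ put
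\[
v_k=(1,k,\dots,k^{d-1}),\qquad w_k=\tau^{K+1-k},\qquad b_k=\ip{v_k}\xi+w_kV_k .
\]
Given these variables, let $\Delta$ equal $\Delta^k=(v_k,b_k,w_k)$ with probability $(1-\alpha)/K$ for each $k$, and $\Delta^0=(0,0,-s)$ with probability $\alpha$, where $s>0$. Every decision fails at $\Delta^0$, and $Y(\xi,\Delta^k)\ge w_1$ for $k\ge1$. Hence
\[
\alpha\le\mu^*\le\alpha e^{2\lambda s}+e^{-\lambda w_1}\qquad\text{for all }\lambda>0 .
\]
Taking $\lambda$ large and then $s$ small, independently of $\xi$ and the $V_k$, we get $\mu^*\le\alpha+\eta'$.

Generate the sample from further independent variables $T_1,\dots,T_n$, uniform on $(0,1)$. The $i$-th sample is $\Delta^k$ with $k=\lceil KT_i/(1-\alpha)\rceil$ if $T_i\le1-\alpha$, and it is $\Delta^0$ otherwise. Let $J\subseteq[K]$ be the set of sampled nonzero indices. Call $j\in[K]\setminus J$ {\it hidden} if at most $d-1$ elements of $J$ are smaller than $j$.

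\begin{lemma}\label{L4}
As $\tau\to0$, the probability that $Y(\tth,\Delta^j)<0$ for every hidden $j$ tends to $1$. Here the probability is also taken over $\xi$ and the $V_k$.
\end{lemma}

\begin{pf}
Condition on $T_1,\dots,T_n$ and on the randomization of the rule, so that $\tth=\varphi(b_J)$ is a function of $b_J=(b_k)_{k\in J}$. Let $j$ be hidden. Any $d$ or fewer of the $v_k$ are linearly independent. So there is $u\in\R^d$, depending only on $J$ and $j$, with $\ip{v_j}u=1$ and $\ip{v_k}u=0$ for all $k\in J$ smaller than $j$. For $r=0,1,\dots,M$ put $\xi_r=\xi+7rw_ju$. Then
\[
b_k=\ip{v_k}{\xi_r}+w_k\Big(V_k-7r\frac{w_j}{w_k}\ip{v_k}u\Big),\qquad k\in J .
\]
Thus the map which produces $(\xi,b_J)$ from the uniform vector $(\xi,V_J)$ produces $(\xi_r,b_J)$ from a translate of that vector. The translation has length $O(r\tau)$, because $w_j\le\tau$ and $w_j/w_k\le\tau$ for $k>j$. So the laws of $(\xi_r,b_J)$ and $(\xi,b_J)$ are within $CM\tau$ in total variation, where $C$ depends only on $K$ and $d$.

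The events $A_r=\{|\ip{v_j}{\varphi(b_J)-\xi_r}|\le3w_j\}$ are pairwise disjoint, and each has probability at least $\Pr(A_0)-CM\tau$. Hence $\Pr(A_0)\le1/M+CM\tau$. Outside $A_0$ we have $|\ip{v_j}{\tth}-b_j|>2w_j$, that is, $Y(\tth,\Delta^j)<0$. Summing over $j$, the probability in the lemma is at least $1-K(1/M+CM\tau)$. Let $\tau\to0$ and then $M\to\infty$.
\end{pf}

Fix $\tau$ so that the probability in Lemma \ref{L4} exceeds $1-\eta/2$. With probability $B(n,d,\vep')$, at most $d-1$ of the $T_i$ lie in $(0,\vep']$. In that case at most $d-1$ of the indices $1,\dots,\lfloor K\vep'/(1-\alpha)\rfloor$ are sampled, and more than $K\vep'/(1-\alpha)-d$ indices are hidden. If $\tth$ fails at all of them, then
\[
q(\tth)>\alpha+\vep'-d/K=\alpha+\eta'+\vep\ge\mu^*+\vep .
\]
This event therefore has probability at least $B(n,d,\vep)-\eta$ on average over $(\xi,V_1,\dots,V_K)$, and hence for some value of these variables. This is the first assertion of Theorem \ref{T2}. The second follows from the first, since $\eta$ is arbitrary, together with Theorem \ref{T1}.

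\section{Proof of Theorem \ref{T4}}

Let $\chi=\inf_{\lambda>0}\E[e^{-\lambda V}]\in(0,1]$, and choose $\vep$ with $1-\chi<\vep<1-\beta$. Take $\Theta=[0,1]^d$, $\Delta=V$ and
\[
Y(\theta,\Delta)=\theta_1V-(1-\theta_1)s ,
\]
so that $Y=V$ when $\theta_1=1$. Here $s>0$ is so small that every negative value of the sample sum $V_1+\dots+V_n$ is less than $-ns$. At $\theta_1=0$, the convex function (\ref{rule}) has derivative $-\sum_i(V_i+s)$ with respect to $\theta_1$. If $\sum_iV_i<0$, this derivative is positive, so that $\hth=0$ and $q(\hth)=1>\beta+\vep$.

By Cram\'er's theorem \cite{DZ}, $\Pr\{\sum_iV_i<0\}^{1/n}\to\chi$ for every finitely valued $V$ with $\Pr\{V<0\}>0$. On the other hand, $B(n,d,\vep)^{1/n}\to1-\vep<\chi$. Theorem \ref{T4} follows.

\section{Proof of Theorem \ref{T5}}

We first construct a problem in which the minimizer of $g$ reveals which values were sampled. We then make every other value fail at that minimizer.

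Let $\Theta=\{(x,y):x^2\le y\le1\}$. For $s\in[0,1]$, the affine function
\[
\ell_s(x,y)=y-2sx+s^2=(y-x^2)+(x-s)^2
\]
takes values in $[0,4]$ on $\Theta$. Put $\alpha=\eta^3/32$ and $\lambda_0=2\ln(2/\eta)$, so that
\begin{equation}\label{small}
2\alpha e^{\lambda_0}+e^{-\lambda_0/2}=3\eta/4 .
\end{equation}
Take an integer $K>n/\eta$ and numbers $s_1,\dots,s_K\in(0,1)$ which are linearly independent over the rationals. Let $\Delta=0$ with probability $\alpha$, and otherwise let $\Delta$ be uniform on $[K]$. Call a sample $S=(\Delta_1,\dots,\Delta_n)$ {\it typical} if its number of zeros lies in $[1,2\alpha n]$. For large $n$ this has probability greater than $1-\eta$. Let $J(S)$ be the set of nonzero values in $S$. For $0<\kappa\le1/8$ define
\[
Y_0(\theta,0)=-1,\qquad Y_0(\theta,j)=1-\kappa\,\ell_{s_j}(\theta),\quad j\in[K],
\]
so that $\frac12\le Y_0(\theta,j)\le1$ on $\Theta$. Let $g_0$ be the function (\ref{g}) formed with $Y_0$.

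\begin{lemma}\label{L5}
For each typical $S$, the function $g_0$ has a unique minimizer $(\lambda_S,\theta_S)$ on $(0,\infty)\times\Theta$. Its minimum is less than $\eta$, and $\theta_S=(x_S,x_S^2)$ with $x_S\in[0,1]$. If $\kappa$ is small enough, then $x_S\ne x_{S'}$ for all typical $S,S'$ with $J(S)\ne J(S')$.
\end{lemma}

\begin{pf}
We have $g_0(0,\theta)=1$ and $g_0(\lambda,\theta)\ge e^\lambda/n$, while $g_0(\lambda_0,\theta)<\eta$ by (\ref{small}). So minimizers exist, and all of them have $0<\lambda\le\ln n$. In the coordinates $(\lambda,\lambda\theta)$, the function $g_0$ is a sum of exponentials of linear functions on a convex cone, and one of its terms is $e^\lambda/n$. Hence all minimizers have the same $\lambda$.

For this $\lambda$, the function $g_0$ is strictly increasing in $y$, so $y=x^2$ at a minimizer. Then $x$ minimizes the strictly convex function $\sum_{i:\Delta_i\ne0}\exp(\lambda\kappa(x-s_{\Delta_i})^2)$. Thus $x_S$ is unique. By stationarity it is a weighted mean of the $s_{\Delta_i}$, with weights $\exp(\lambda\kappa(x_S-s_{\Delta_i})^2)\in[1,n^\kappa]$. As $\kappa\to0$, it tends to their arithmetic mean. By rational independence, samples with different sets $J(S)$ have different arithmetic means. Since there are finitely many samples, the last assertion follows.
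\end{pf}

Fix such a $\kappa$, and choose $M\ge2$ with $M(x_S-x_{S'})^2\ge2$ for all typical $S,S'$ with $J(S)\ne J(S')$. Define $Y(\theta,0)=-1$ and
\[
Y(\theta,j)=\min\Big\{Y_0(\theta,j),\ \min_{S'\text{ typical},\ j\notin J(S')}\big(M\ell_{x_{S'}}(\theta)-1\big)\Big\},\qquad j\in[K].
\]
This function is concave in $\theta$, and $|Y|\le1$ on $\Theta$. At $\theta=(0,1)$ every $\ell_s$ is at least $1$, so $Y=Y_0$ there, and (\ref{small}) gives $\mu^*<\eta$.

Let $S$ be typical. Since $Y\le Y_0$, we have $g\ge g_0$. By the choice of $M$, we have $Y(\theta_S,j)=Y_0(\theta_S,j)$ for $j\in J(S)$, so $g=g_0$ at $(\lambda_S,\theta_S)$. This point is therefore the unique minimizer of $g$, and the minimum is less than $\eta$. For every $j\notin J(S)$, however, $Y(\theta_S,j)=-1$, because $\ell_{x_S}(\theta_S)=0$. Hence $q(\theta_S)\ge1-n/K>1-\eta$, which proves Theorem \ref{T5}.

\end{document}
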